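# Limits of Trajectory-Based Short-Sighted Planning in Unit-Cost Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A trajectory-based short-sighted planner expands only the states that it can reach by a trajectory of probability at least $\rho$. Trevizan and Veloso [1] proved termination and asymptotic optimality for such a planner, without a rate. We determine how much any planner can gain from this view of the problem. We consider $K$ rounds, with the zero heuristic, of unit-cost Stochastic Shortest Path Problems (SSPs) with $n$ states, any number of actions, at most $b$ outcomes per action, and optimal values at most $D$, where $D$ is large and $\ln^3 n\le D\le n$. The minimax regret is governed by the *effective sight*

$$\mu=\max\{\ln D,\ \ln(1/\rho)-\ln b-\ln(1+K/n)\}.$$

For $\mu\le D/300$, it is $\Theta(nD\ln(D/\mu)/\mu)$. For larger $\mu$, provided $K\ge n\ge 72b\mu$, it is $n\exp(-\Theta(\sqrt{\mu/D}+\mu/(D\ln b)))$ up to constant factors. The lower bounds allow randomization and unlimited memory and computation. The upper bounds are attained by making two changes to the planner of [1]. In particular, given enough rounds, no fixed $\rho>0$ improves on one-step look-ahead by more than a constant factor in the worst case. We also show that a guarantee independent of $n$ exists if $\rho<b^{-D}$ and does not exist if $\rho>b^{-(D-2)}$.

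## 1 Introduction

A probabilistic planner that cannot examine the whole state space must choose its actions from a part of it. It pays for the missing part by executing actions that an optimal policy would avoid. In this work, we measure this payment, the *regret*, when the examined part is selected by trajectory probability.

One way to select it is to look a single action ahead and learn a value function, as in LRTA\* [2] and Real-Time Dynamic Programming (RTDP) [3]. The regret of these algorithms can be charged to the total change in the value function. For $S$ states and a finite horizon $H$, Efroni et al. [4] obtain the bound $SH^2$ in this way. Its counterpart for an SSP with $n$ states and optimal values at most $D$ is $nD$.

A second way is to look ahead to a fixed depth, as in depth-based short-sighted SSPs [5]. For finite-horizon problems, depth $h$ divides the regret bound of RTDP by $h$, regardless of the number of rounds [6].

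Trevizan and Veloso [1] proposed a third way: expand the states reachable by a trajectory of probability at least $\rho$. With this rule, their Short-Sighted Probabilistic Planner (SSiPP) solves very large triangle tireworld problems. Their general guarantees, however, are the same for every $\rho$, and we know of no later regret bound, upper or lower, that depends on it. The minimax bounds for learning SSPs [7] concern a different model, in which transition probabilities are never shown to the learner.

In this paper, we prove lower bounds for all planners that see a unit-cost problem only through trajectory-based short-sighted SSPs, and we give a variant of SSiPP that matches them in the ranges stated in Theorem 1. A probability threshold turns out to behave differently from a depth. Its benefit wears off: once there are more rounds than states, doubling the number of rounds has about the same effect as doubling $\rho$. Moreover, for very small $\rho$, many rounds and wide branching, the regret decays only exponentially in the *square root* of the sight. Our main tool is a mean value inequality for subharmonic functions in the most-likely-trajectory distance.

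Section 2 reviews SSPs, and Section 3 states the model and the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats the limits of many rounds and many states, and Section 7 concludes.

## 2 Background

An SSP has a finite set of states $\mathsf S$, an initial state $s_0$, terminal goal states $\mathsf G$, a finite set of actions and transition probabilities $P(y|x,a)$. Throughout, every action costs 1. The optimal value $V^*(x)$ is the least expected number of actions needed to reach a goal from $x$. The Bellman operator is

$$(\mathcal BV)(x)=1+\min_a\sum_y P(y|x,a)V(y)\quad\text{for }x\notin\mathsf G,$$

with value 0 on $\mathsf G$. When a goal is reachable from every state, $V^*$ is the unique fixed point of $\mathcal B$ and value iteration converges to it. The same holds if nonnegative terminal costs are attached to the goals [8].

We write $\mathcal C(n,D,b)$ for the class of SSPs with at most $n$ states, at most $b$ outcomes for each state and action, and $V^*(x)\le D$ for all $x$. The parameters $n$, $D$ and $b\ge2$ are integers. The number of actions is not restricted.

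Let $P_{\max}(x,y)$ be the largest probability of a single trajectory from $x$ to $y$ under any policy, with $P_{\max}(x,x)=1$. Define

$$d(x,y)=\ln\frac1{P_{\max}(x,y)}.$$

Concatenating two trajectories and erasing loops shows that $d$ satisfies the triangle inequality.

**Definition 1** (trajectory-based short-sighted SSP [1]). *For a state $s\notin\mathsf G$ and $\rho\in(0,1]$, let $I(s)=\{x\notin\mathsf G: P_{\max}(s,x)\ge\rho\}$. The SSP $\mathbb S_{s,\rho}$ consists of the states of $I(s)$, their outgoing transitions and their successors. Every successor outside $I(s)\cup\mathsf G$ is an artificial goal, whose terminal cost is its heuristic value.*

SSiPP keeps a table $V$, initialized by a heuristic. At $s$, it solves $\mathbb S_{s,\rho}$ with terminal costs $V$, and it copies the resulting values into $V$ for the states reachable under the resulting policy. It follows that policy to a true or artificial goal, and in the latter case it repeats.

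## 3 Planning with Trajectory-Based Sight

A *round* starts at $s_0$ and ends at a goal. As in [1], knowledge is kept between rounds.

**Definition 2** ($\rho$-sighted planner). *A $\rho$-sighted planner knows $n,D,b,\rho$ and the number of rounds $K$. Whenever it is in a state $s$, it is shown the states and transitions of $\mathbb S_{s,\rho}$, with the true goals marked. It has no other information about the SSP. Its action may be any randomized function of everything it has seen.*

SSiPP with the zero heuristic, the choice made in the experiments of [1], is $\rho$-sighted. If a planner runs rounds in simulation, then simulated actions count as actions.

The *regret* of a planner is its expected number of actions in $K$ rounds, minus $KV^*(s_0)$. Let $R^*$ be the infimum, over $\rho$-sighted planners, of the worst regret in $\mathcal C(n,D,b)$. Define

$$\mu=\max\Big\{\ln D,\ \ln\frac{n}{\rho\, b\,(n+K)}\Big\},\qquad \Phi(r)=\sqrt{\frac rD}+\frac r{D\ln b}.\tag{1}$$

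**Theorem 1.** *There are absolute constants $c,C,D_0>0$ such that the following holds whenever $\max\{D_0,\ln^3n\}\le D\le n$, $2\le b\le n$, $K\ge1$ and $0<\rho\le1$.*

*(a) If $\mu\le D/300$, then*

$$c\,nD\,\frac{\ln(D/\mu)}{\mu}\ \le\ R^*\ \le\ C\,nD\,\frac{\ln(D/\mu)}{\mu}.$$

*(b) If $\mu>D/300$, then $R^*\le Cn\,e^{-c\Phi(\mu)}$. If also $K\ge n\ge72b\mu$, then $R^*\ge cn\,e^{-C\Phi(\mu)}$.*

By part (a), a threshold that is constant, or inverse polynomial in $D$, improves the bound $nD$ by at most a constant factor. As $\mu$ grows to order $D$, the regret falls to order $n$. In part (b), the square root dominates $\Phi(\mu)$ until $\mu=D\ln^2b$, and the linear term dominates afterwards.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Lower Bound for Short-Sighted Planners

In this section we assume the hypotheses of Theorem 1, with $D_0$ sufficiently large. Hiding one good choice among many identical ones is standard in lower bounds for exploration, e.g., [9]. Here the planner is shown transition probabilities, so the question is how few states suffice to keep the consequence of a choice out of sight.

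**Definition 3** (tunnel). *A $(g,T,\nu,q)$-tunnel is a Markov chain with $g$ states, including an entrance and an end, such that:*

1. *every state other than the end has at most $b$ successors, each of which is a tunnel state or the goal;*
2. *from every state, the end or the goal is reached in at most $T$ expected steps;*
3. *from the entrance, the end is reached with probability $q$; and*
4. *every trajectory from the entrance to the end has probability at most $e^{-\nu}$.*

We distinguish three cases, which determine a number of stages $L$:

- **Case I:** $K\ge n$. Let $L=1$.
- **Case II:** $K<n$ and $\mu\ge\ln n$. Let $L=1$.
- **Case III:** $K<n$ and $\mu<\ln n$. Let $L=\lceil4\ln n\rceil$.

Set $T=D/(8L)$ and $\nu=3\mu$. Since $L\le5D^{1/3}$, we have $T\ge4$.

**Lemma 2.** *Suppose there is a $(g,T,\nu,q)$-tunnel with $4Lg\le n$ and $16Lg<e^{2\mu}$, and with $q=1$ if $K<n$. Then $R^*\ge qnD/(1024g)$.*

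*Proof.* Let $p=\min\{1,n/K\}$ and $N=\lfloor n/(4Lg)\rfloor\ge n/(8Lg)$. Let $m=1$ in Case II and $m=\min\{b-1,N\}$ otherwise. Let $M=2\lfloor N/m\rfloor$, so that $N\le mM\le2N$.

*Construction.* There are hubs $h_1=s_0,h_2,\dots,h_L$, a goal $h_{L+1}$ and a penalty state $s_{\rm pen}$. Each hub owns $m$ *blocks*. Each block contains $M$ copies of the tunnel, called *doors*. In every block, independently, one uniformly random door is *good* and the others are *bad*.

- An action at a hub names one door in each of its blocks. It leads to the entrance of each named door with probability $p/m$, and to the goal with probability $1-p$.
- The end of a good door of $h_i$ leads to $h_{i+1}$. The end of a bad door leads to $s_{\rm pen}$.
- The state $s_{\rm pen}$ leads to $h_1$ with probability $2/D$, and to itself otherwise.

Outside the hubs, all actions have the same effect.

There are at most $L+2+2LNg\le n$ states, and at most $b$ outcomes per action. Naming only good doors shows that $V^*(h_i)\le L(T+2)\le D/4$. Hence $D/2\le V^*(s_{\rm pen})\le3D/4$, and every state in a door has value at most $T+1+3D/4\le D$. The SSP therefore belongs to $\mathcal C(n,D,b)$.

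*The type of a door is hidden until it is entered.* By (1), $\rho\ge e^{-\mu}p/(2b)$. A trajectory from outside a door to its end has probability at most $(p/m)e^{-3\mu}$. This is less than $\rho$ whenever $2b/m<e^{2\mu}$. In Case II, $2b/m\le2n<e^{2\mu}$. In the other cases, $2b/m\le\max\{4,2n/N\}\le16Lg<e^{2\mu}$. The type of a door affects only the transition out of its end, so it is never shown from outside the door.

*Regret in terms of bad entries.* We may assume that the expected number of actions is finite. Summing $1+V^*(y)-V^*(x)$ over all executed transitions $x\to y$ shows that the regret is the expected sum of the nonnegative gaps

$$1+\sum_yP(y|x,a)V^*(y)-V^*(x)$$

of the executed actions. The entrances of a bad and a good door of $h_i$ differ in value by $q(V^*(s_{\rm pen})-V^*(h_{i+1}))\ge qD/4$. So the gap of a hub action is at least $qD/4$ times its probability of entering a bad door. If $W$ is the total number of entries into bad doors, then the regret, averaged over the random SSP, is at least $(qD/4)\,\mathbb E W$.

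*Counting bad entries.* Since types are hidden, we may generate them as follows. Give each block an independent rank $X$, uniform in $\{1,\dots,M\}$, and declare good the $X$-th distinct door entered in that block. Call a block *hard* if $X>M/2$. With probability at least $1/2$, at least half of the $Lm$ blocks are hard. Condition on any such ranks.

Call a block *closed* if it is hard and has been entered fewer than $M/2$ times. An entry into a closed block is always bad. Let $W_0=LmM/8$, so that $n/(64g)\le W_0\le n/16$. While there have been fewer than $W_0$ bad entries, fewer than $Lm/4$ hard blocks have stopped being closed, so more than $Lm/4$ blocks are closed. We claim that the conditional expectation of $W$ is at least $W_0/2$.

In Case I, the first action of a round enters a bad door with probability at least $p/4$, as long as there have been fewer than $W_0$ bad entries. Summing over the rounds,

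$$\mathbb EW\ge(Kp/4)\Pr(W<W_0)\ge W_0\Pr(W<W_0).$$

Also $\mathbb EW\ge W_0\Pr(W\ge W_0)$, and the claim follows.

In Case II, there is one block and $p=q=1$. The first round cannot end while that block is closed, so $W\ge W_0$.

In Case III, again $p=q=1$. Divide the first round into *attempts*, each starting at $h_1$ and ending at the goal or at a bad entry. Consider one of the first $\lceil W_0\rceil$ attempts, and let $f_i$ be the fraction of closed blocks of $h_i$ when it starts. Then $\sum_if_i>L/4$. At each hub the block entered is uniformly random, so the attempt reaches the goal with probability at most

$$\prod_i(1-f_i)\le e^{-L/4}\le1/n.$$

Thus $\Pr(W<W_0)\le\lceil W_0\rceil/n\le1/2$, and the claim follows.

Removing the conditioning gives $\mathbb EW\ge W_0/4\ge n/(256g)$. Some choice of good doors gives at least the average regret, which proves the lemma. $\square$

It remains to build small tunnels. For moderate sight, self-loops make every trajectory unlikely at the price of time. For long sight there is not enough time, so we use width and let most of the probability leave for the goal.

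*Proof of the lower bound in Theorem 1(a).* If $L=1$, then $T/\nu=D/(24\mu)$, where $D/\mu\ge300$. In Case III, $T/\nu\ge D/(120\ln^2n)\ge D^{1/3}/120$. In all cases,

$$T/\nu\ge\max\{9,(D/\mu)^{1/4}\}.$$

Let $\sigma=\sqrt{T/\nu}\ge3$ and $k=\lceil\nu/\ln\sigma\rceil\le2\nu$. Take a path $v_0,\dots,v_k$ in which each $v_i$ with $i<k$ advances with probability $1/\sigma$ and otherwise stays. The end $v_k$ is reached with probability 1, in expected time at most $k\sigma\le2\sqrt{T\nu}\le T$. Every trajectory from $v_0$ to $v_k$ has probability at most $\sigma^{-k}\le e^{-\nu}$.

This is a tunnel with $q=1$ and $g=k+1\le T$. Hence $4Lg\le D/2\le n$ and $16Lg\le2D<e^{2\mu}$. Since $\mu\ge\ln D$,

$$g\le2+\frac{24\mu}{\ln(D/\mu)}\le\frac{26\mu}{\ln(D/\mu)}.$$

Lemma 2 gives the bound. $\square$

*Proof of the lower bound in Theorem 1(b).* We are in Case I, so $T=D/8$. Write $\Phi=\Phi(\mu)$, and note that $\mu>D/300$ implies $\Phi\le19\mu/D$. Let

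$$w=\min\{b,\lceil e^{\sqrt{\mu/D}}\rceil\}\ge2,\qquad k=\lceil\nu/\ln w\rceil.$$

Then $w\le2e^\Phi$. Since $\ln w\le\nu$, we also have $k\le6\mu/\ln w\le6D\Phi$.

Take states $v_0,\dots,v_k$. Each $v_i$ with $i<k$ moves uniformly to one of $w$ states of its own. Each of those moves to the goal with probability $2/T$, and to $v_{i+1}$ otherwise. The expected time to reach $v_k$ or the goal is at most $T$. Every trajectory from $v_0$ to $v_k$ has probability at most $w^{-k}\le e^{-\nu}$. This is a tunnel with

$$q=(1-2/T)^k\ge e^{-4k/T}\ge e^{-192\Phi},\qquad g=k(w+1)+1\le2kw\le\min\{18b\mu,\ 24De^{2\Phi}\}.$$

The first bound on $g$ gives $4g\le n$. The second gives $16g\le384De^{38\mu/D}<e^{2\mu}$. By Lemma 2, $R^*\ge cn\,e^{-194\Phi}$. $\square$

These instances have $M^m$ actions. This is at most $n$ when $b=2$, but it can be exponential in $b$.

## 5 Eager Short-Sighted Probabilistic Planner

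Algorithm 1 changes SSiPP in two places. It stores the values of all expanded states, as LSS-LRTA\* does in deterministic search [10], and it replans after every action.

```
EAGER-SSiPP(ρ)
  V ← 0
  for each round do
      s ← s0
      while s ∉ G do
          (π, V̂) ← optimal policy and values of S(s,ρ) on all of I(s),
                    with terminal costs V
          forall x ∈ I(s) do V(x) ← V̂(x)
          s ← execute-action(π(s))
```

**Algorithm 1:** Eager SSiPP. It is $\rho$-sighted, keeps only the table $V$ between steps, and does not use $n$, $D$, $b$ or $K$.

Number the steps consecutively across rounds. At step $t$, let $s_t$ be the current state, $\pi_t$ the computed policy, $V_t$ the table after the update, and $y_t$ the outcome of the action. Let $\delta_t=V_{t+1}-V_t$, with $\delta_t=0$ at the last step.

Parts (i) and (ii) of the next lemma are the usual accounting for real-time search [2, 4]. Part (iii) is where the two changes matter.

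**Lemma 3.** *On every SSP in $\mathcal C(n,D,b)$, Eager SSiPP satisfies the following.*

*(i) Each $\delta_t$ is nonnegative and vanishes on $\mathsf G$, and $\sum_t\delta_t(x)\le D$ for every $x$.*

*(ii) The regret is at most $\mathbb E\sum_t\delta_t(y_t)\le nD$. The expected number of steps is at most $(n+K)D$.*

*(iii) For every $x\in I(s_t)$, the policy $\pi_t$ leaves $I(s_t)$ from $x$ in at most $D$ expected steps, and*

$$\delta_t(x)\le\sum_zP(z|x,\pi_t(x))\,\delta_t(z).$$

*Proof.* The zero table satisfies $0\le V\le V^*$ and $V\le\mathcal BV$. By monotonicity of $\mathcal B$, a Bellman update on any set of states preserves these inequalities and does not decrease $V$. The update at step $t$ is a limit of Bellman updates on $I(s_t)$, so the same is true of it. This proves (i).

After the update,

$$V_t(x)=1+\sum_zP(z|x,\pi_t(x))V_t(z)\qquad\text{for all }x\in I(s_t).\tag{2}$$

Hence $V_t(s_t)-V_t(y_t)$ has conditional expectation 1. If $y_t\notin\mathsf G$, then $V_t(y_t)=V_{t+1}(s_{t+1})-\delta_t(y_t)$. The sum of $V_t(s_t)-V_t(y_t)$ over any initial part of a round therefore telescopes to at most $V^*(s_0)$ plus the corresponding sum of $\delta_t(y_t)$. Truncate the run after $J$ steps, take expectations, and let $J\to\infty$. The expected number of steps is at most $KV^*(s_0)+\mathbb E\sum_t\delta_t(y_t)$, which with (i) proves (ii).

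Since $V_t\ge0$, equation (2) bounds the expected exit time from $x$ by $V_t(x)\le D$. Finally, $V_{t+1}\le\mathcal BV_{t+1}$ gives $V_{t+1}(x)\le1+\sum_zP(z|x,\pi_t(x))V_{t+1}(z)$. Subtracting (2) proves (iii). $\square$

The planner thus pays only $\delta_t(y_t)$, while it spends $\sum_x\delta_t(x)$ from a total budget of $nD$. We now bound the ratio of these two quantities. Mean value inequalities for random walks are usually proved under geometric assumptions, such as a Sobolev inequality [11]. Ours needs only a bound on exit times, together with the branching bound in part (b). Averaging over a radius is borrowed from region growing [12].

**Lemma 4** (mean value inequality). *Consider an SSP with at most $b$ outcomes per action, a set $I\subseteq\mathsf S\setminus\mathsf G$, and a policy $\pi$ that leaves $I$ in at most $D$ expected steps from every state of $I$. Let $\delta\ge0$ vanish on $\mathsf G$ and satisfy $\delta(x)\le\sum_zP(z|x,\pi(x))\delta(z)$ on $I$. Let $Z=\sum_x\delta(x)$.*

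*Call $x$ $r$-deep if every non-goal $y$ with $d(x,y)\le r$ is in $I$. Let $F(r)$ be the maximum of $\delta$ over the $r$-deep states, or 0 if there are none. Then:*

*(a) $F(r)\le\dfrac4r\ln\Big(1+\dfrac{2D}r\Big)Z$ for all $r>0$.*

*(b) $F(r)\le\dfrac CD\,e^{-c\Phi(r)}Z$ for all $r\ge D/600$.*

*Proof.* Fix $x\in I$, and write $d(y)=d(x,y)$ and $P(z|y)=P(z|y,\pi(y))$. Run $\pi$ from $x$, and let $\Gamma(y)$ be the expected number of visits to $y$ before leaving $I$. Then $\sum_y\Gamma(y)\le D$. By the triangle inequality,

$$P(z|y)\le e^{d(y)-d(z)}.\tag{3}$$

Suppose $x$ is $u$-deep, where $u\ge0$. Let $\tau_u$ be the first time at which the chain $(X_t)$ is at a goal or has $d(X_t)>u$. Before $\tau_u$ the chain is in $I$, so optional stopping gives

$$\delta(x)\le\sum_{d(z)>u}\Pr(X_{\tau_u}=z)\,\delta(z),\qquad \Pr(X_{\tau_u}=z)\le\sum_{d(y)\le u}\Gamma(y)P(z|y).\tag{4}$$

All sums range over states reachable from $x$. For $\ell\ge0$, define

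$$\alpha_\ell(u)=\sum_{d(y)\le u-\ell}\Gamma(y)e^{d(y)-u},\qquad \beta(u)=\sum_{d(z)>u}\delta(z)e^{u-d(z)},\qquad \kappa_\ell(u)=\sum_{u-\ell<d(y)\le u}\Gamma(y).$$

Integrating term by term over $u\ge0$,

$$\int\alpha_\ell\le De^{-\ell},\qquad\int\beta\le Z,\qquad\int\kappa_\ell\le\ell D.\tag{5}$$

*Part (a).* Let $x$ be $r$-deep, and let $a=2D/r$. By (5), the radii $u\in[0,r]$ with $\alpha_0(u)\le a$ have measure at least $r/2$. For each of them, (3) and (4) give

$$\delta(x)\le\sum_{d(z)>u}\delta(z)\min\{1,ae^{u-d(z)}\}.$$

Integrating over these radii,

$$\frac r2\,\delta(x)\le Z\int_0^\infty\frac{2ae^{-v}}{1+ae^{-v}}\,dv=2Z\ln(1+a).$$

This proves (a). In particular, $F(D)\le5Z/D$.

*Part (b), the square root term.* Let $\ell\ge1$ and $R=64\ell D$, and let $x$ be $(r+R)$-deep. Each function in (5) exceeds $8/R$ times the bound on its integral on a set of measure at most $R/8$. So some $u\in[0,R/2]$ satisfies

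$$\alpha_\ell(u)\le e^{-\ell}/8,\qquad\beta(u)\le Z/(8D),\qquad\kappa_\ell(u)\le1/8.$$

By (4), $\delta(x)$ is at most the sum of $\Gamma(y)P(z|y)\delta(z)$ over the pairs with $d(y)\le u<d(z)$. We split these pairs into three groups.

- Pairs with $d(y)\le u-\ell$ contribute at most $\alpha_\ell(u)\beta(u)\le e^{-\ell}Z/(64D)$, by (3).
- Other pairs with $d(z)\le R$ contribute at most $\kappa_\ell(u)F(r)\le F(r)/8$, because such a $z$ is $r$-deep.
- The remaining pairs have $P(z|y)\le e^{-R/2}$, by (3). They contribute at most $\kappa_\ell(u)e^{-R/2}Z\le e^{-\ell}Z/(8D)$.

Therefore $F(r+R)\le F(r)/8+e^{-\ell}Z/(2D)$. Iterating from $r=D$ gives

$$F(D+jR)\le(5\cdot8^{-j}+e^{-\ell})Z/D.$$

Given $r\ge D$, take $\ell=\sqrt{r/D}$ and $j=\lfloor(r-D)/R\rfloor\ge\ell/64-2$. Since $F$ is nonincreasing,

$$F(r)\le321\,e^{-\sqrt{r/D}/64}\,Z/D.\tag{6}$$

*Part (b), the linear term.* Let $x$ be $r$-deep with $r\ge2D$, and apply (4) with $u=r/4$. By (3), the states with $d(z)>r/2$ contribute at most $De^{-r/4}Z\le9e^{-r/8}Z/D$. The other states $z$ are $D$-deep. They contribute at most $5\eta Z/D$, where $\eta=\Pr(d(X_{\tau_u})>u)$.

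Let $t=\lfloor u/(2\ln b)\rfloor$. By Markov's inequality, from any state of $I$ the chain leaves $I$ within $2D$ steps with probability at least $1/2$. Thus $\Pr(\tau_u>t)\le2^{-\lfloor t/(2D)\rfloor}$. At most $b^t$ trajectories stopped at $\tau_u$ have length at most $t$, and each one that ends beyond distance $u$ has probability less than $e^{-u}$. Hence

$$\eta\le2^{-\lfloor r/(16D\ln b)\rfloor}+e^{-r/8},\qquad\text{and so}\qquad F(r)\le24\cdot2^{-r/(16D\ln b)}\,Z/D.\tag{7}$$

The geometric mean of (6) and (7) proves (b) for $r\ge2D$. For $D/600\le r\le2D$, the quantity $\Phi(r)$ is bounded, and (b) follows from (a). $\square$

Let $\psi(r)$ denote the smallest coefficient of $Z$ that Lemma 4 provides at radius $r$.

**Theorem 5.** *On every SSP in $\mathcal C(n,D,b)$ and for every $r>0$, the regret of Eager SSiPP over $K$ rounds is at most*

$$nD\,\psi(r)+(n+K)D^2b\rho e^r.$$

*Proof.* Call step $t$ *ordinary* if its outcome $y_t$ had probability at least $\rho e^r$. After an ordinary step, every $x$ with $d(y_t,x)\le r$ has $P_{\max}(s_t,x)\ge\rho$. Thus $y_t$ is $r$-deep for $I(s_t)$. By Lemma 3(iii), Lemma 4 applies to every realization of $\delta_t$, and it gives $\delta_t(y_t)\le\psi(r)\sum_x\delta_t(x)$. By Lemma 3(i), ordinary steps contribute at most $nD\psi(r)$ to the bound in Lemma 3(ii).

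Given the past, a step fails to be ordinary with probability at most $b\rho e^r$. The expected number of such steps is therefore at most $b\rho e^r(n+K)D$, and each contributes at most $D$. $\square$

*Proof of the upper bounds in Theorem 1.* If $\mu<8\ln D$, then we are in part (a) and $\ln(D/\mu)/\mu\ge1/16$. The bound $nD$ of Lemma 3 suffices.

Otherwise, $\mu$ equals the second term of the maximum in (1). Theorem 5 with $r=\mu/2$ bounds the regret by

$$nD\psi(\mu/2)+nD^2e^{-\mu/2}\le nD\psi(\mu/2)+ne^{-\mu/4}.$$

For part (a), apply Lemma 4(a) and note that $n\le nD\ln(D/\mu)/\mu$. For part (b), apply Lemma 4(b), using $\Phi(\mu/2)\ge\Phi(\mu)/2$ and $\Phi(\mu)\le19\mu/D\le\mu$. $\square$

## 6 Consequences for the Choice of Threshold

### 6.1 Many rounds

SSiPP converges to an optimal policy as rounds accumulate [1]. In the worst case, no fixed threshold reduces the order of the total cost of this convergence, whichever planner uses it.

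**Corollary 6.** *Under the hypotheses of Theorem 1, for every $\rho>0$ and every $K\ge n/(b\rho)$, we have $R^*=\Theta(nD)$. A planner that expands only its current state already has regret at most $nD$.*

*Proof.* Here $\mu=\ln D$, so the first claim is Theorem 1(a). For the second, the proof of Lemma 3 uses only that $I(s)$ is a set of non-goal states containing $s$. It therefore applies with $I(s)=\{s\}$. $\square$

The cause is that one unlikely outcome can carry the planner to the edge of its view. A small change to Definition 1 prevents this: leave the first transition out of the trajectory probability. Let $I^+(s)$ consist of $s$ and the sets $I(y)$ for all non-goal successors $y$ of $s$.

**Corollary 7.** *Let $\lambda=\ln(1/\rho)>0$. With $I^+$ in place of $I$, the regret of Eager SSiPP on $\mathcal C(n,D,b)$ is at most $(4nD/\lambda)\ln(1+2D/\lambda)$, for all $K$ and $b$.*

*Proof.* Every outcome $y_t$ is now a goal or is $\lambda$-deep for $I^+(s_t)$. Apply Lemma 3 and Lemma 4(a). $\square$

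### 6.2 Many states

Short-sighted planners are intended for problems in which $n$ is enormous, so it is natural to ask when the cost of reaching a goal can be bounded independently of $n$. The next theorem locates the required threshold to within a factor $b^2$. It assumes no relation between $n$ and $D$.

**Theorem 8.** *Let $D\ge3$ and $b\ge2$.*

*(a) If $\rho<b^{-D}$, then on every SSP in $\mathcal C(n,D,b)$, each round of SSiPP with the zero heuristic has expected cost at most $D/(1-\eta)$, where $\eta=D\ln b/\ln(1/\rho)$.*

*(b) If $\rho>b^{-(D-2)}$, then for every $\rho$-sighted planner there is an SSP in $\mathcal C(n,D,b)$ on which the first round has expected cost at least $\frac12\lfloor(n-2)/(bD)\rfloor$.*

*Proof.* (a) The table of SSiPP stays between 0 and $V^*$. Each short-sighted policy is therefore executed for at most $D$ expected steps. Each outcome has entropy at most $\ln b$, so the expected negative logarithm of the probability of the executed trajectory is at most $D\ln b$. A trajectory that ends at an artificial goal has probability less than $\rho$. By Markov's inequality, this happens with probability at most $\eta$, whatever the past. The expected number of policies executed in a round is thus at most $1/(1-\eta)$.

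(b) Let $N=\lfloor(n-2)/(bD)\rfloor$, which we may assume is positive. Take an initial hub and $N$ doors, each with $D-2$ layers of $b$ states. Hub action $i$ leads uniformly into the first layer of door $i$. Inside a door, one action returns to the hub, and another moves uniformly into the next layer. From the last layer, the second action leads to the goal in one uniformly chosen door, and to the hub in all the others.

The hub has value at most $D-1$, so every state has value at most $D$. From outside a door, each state of its last layer has $P_{\max}\le b^{-(D-2)}<\rho$. The planner therefore cannot recognize the good door before entering it. On average it enters at least $(N+1)/2$ doors, at a cost of at least one action each. $\square$

## 7 Conclusion

For unit-cost SSPs with the zero heuristic and $\ln^3n\le D\le n$, we expressed the value of trajectory-based look-ahead through the effective sight $\mu$. The bounds match up to constant factors when $\mu\le D/300$. For larger $\mu$, they match up to constants in the exponent when $K\ge n\ge72b\mu$. In these ranges, unlimited memory and computation do no better than a variant of SSiPP that stores one value per state. The worst-case benefit of a fixed threshold disappears over many rounds, and exempting the first transition from the threshold restores it.

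We did not determine the minimax regret for $\mu>D/300$ outside the range $K\ge n\ge72b\mu$, nor the dependence on $b$ when there are few actions. We do not claim that unmodified SSiPP attains Theorem 1. Problems with dead-ends, including the triangle tireworld, lie outside the class considered here.
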